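# Exact Equalizer Classifier for Imbalanced Classes and Prior Probability Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proposes a randomized classifier whose probability of error on a new instance is exactly the same in every class, for every data distribution and at finite sample size. As in conformal prediction, this probability includes the draw of a calibration set. Gilet, Guyomard, Destercke and Fillatre proved that a softmin rule can equalize the *training* risks without exceeding the worst training risk of the discrete minimax classifier. We obtain the corresponding statement for the *true* risks. With $K$ classes and $m+1$ calibration instances per class, any classifier can be equalized exactly while its worst class error increases by at most $\sqrt{\ln K/(2m)}+1/\sqrt m$. This order is optimal, even among approximate equalizers. The result extends to a family of losses that contains all two-class cost matrices with zero diagonal and positive error costs. For the 0-1 loss, an exact equalizer can also compete with all softmin rules at once, over all priors and temperatures.

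**Keywords** Imbalanced classes · Prior probability shifts · Equalizer classifier · Distribution-free guarantees

## 1 Introduction

In medical diagnosis or fault detection, class proportions are often imbalanced and change after deployment. We consider $K\ge2$ classes $\mathcal Y=\{1,\dots,K\}$ and a loss matrix $L\in[0,1]^{K\times K}$, where $L_{kl}$ is the cost of answering $l$ in class $k$. Classifiers may be randomized, but always return a single label.

### 1.1 Empirical and true risks

A classifier $\delta$ has confusion matrix $C_{kl}=\mathbb P(\delta(X)=l\mid Y=k)$ and true class-conditional risks

$$R_k(\delta)=\sum_{l}L_{kl}C_{kl}.$$

We write $\hat R_k(\delta)$ for their values on the training set, and $\psi(\delta)=\max_kR_k(\delta)-\min_kR_k(\delta)$.

### 1.2 Dealing with imbalanced classes and prior probability shifts

Let $\mathbb S$ be the probability simplex on $\mathcal Y$. Under test priors $\pi\in\mathbb S$, the average risk is $\sum_k\pi_kR_k(\delta)$. It is insensitive to $\pi$ precisely when the true risks per class are equal.

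Several methods control the worst class up to an estimation error. Xu et al. (2020) give generalization bounds for robust class weighting, and Narasimhan et al. (2022) give consistent algorithms for the worst-class error. Wei et al. (2023) and Choi and Seo (2025) fit adversarial priors on held-out data. In fair classification, Hardt et al. (2016) equalize error rates by randomizing the output of a given classifier. Woodworth et al. (2017) fit this correction on a sample and obtain equality up to sampling error.

Conformal prediction gives exact class-wise guarantees at finite sample size, but it returns sets of labels, which allows each class to be calibrated separately (Vovk et al., 2005; Sadinle et al., 2019; Aldirawi and Guo, 2026). Angelopoulos (2026) controls risks with multi-dimensional parameters up to a stability term. With a single label, a prediction withdrawn from one class must be given to another, so the classes are coupled. We know of no earlier distribution-free procedure that equalizes their risks exactly and nearly preserves the worst-class accuracy.

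### 1.3 Minimax criterion

Gilet et al. (2020) partition the feature space and use the deterministic Bayes rule $\delta^B_{\bar\pi}$ of the least favorable priors $\bar\pi$. This discrete minimax classifier need not be an equalizer. In that case, Theorem 1 of Gilet et al. (2024) provides a softmin rule $\delta^\lambda_{\pi^\star}$ such that

$$\hat R_1(\delta^\lambda_{\pi^\star})=\dots=\hat R_K(\delta^\lambda_{\pi^\star})\le\max_k\hat R_k(\delta^B_{\bar\pi}).\tag{1}$$

Their theorem requires a suitable temperature $\lambda$ and assumes that the dataset is sensitive to imbalanced priors. They leave the generalization error open.

### 1.4 Contributions and organization of the paper

- Section 2 shows that (1) is compatible with very unequal true risks, and defines exact equalizers.
- Section 3 constructs them. Theorem 1 gives the counterpart of (1) for true risks, with no assumption on the data. Theorem 2 shows that its additional term has the optimal order. Theorem 3 replaces the benchmark $\delta^B_{\bar\pi}$ by the best softmin rule.
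- Section 4 concludes. The proofs are in the appendices.

## 2 Interest of an exact equalizer

### 2.1 Reminders on the softmin classifier

The feature space is partitioned into profiles $t\in\{1,\dots,T\}$. The training set has $n$ instances, of which $n_k\ge1$ are in class $k$, and $n_{kt}$ are in class $k$ and profile $t$. Put $\hat p_{kt}=n_{kt}/n_k$ and

$$f_l(\pi,t)=\sum_kL_{kl}\pi_k\hat p_{kt}.$$

On profile $t$, the rule $\delta^B_\pi$ returns a minimizer of $f_l(\pi,t)$. The softmin rule $\delta^\lambda_\pi$ returns $l$ with probability proportional to $e^{-\lambda f_l(\pi,t)}$.

### 2.2 Can we equalize the true risks?

Take the 0-1 loss and two classes that are both uniform on the profiles. Suppose that $n_1\ll T$, while class 2 is so well sampled that $\hat p_{2t}=1/T$. Answering 1 only where class 1 was observed gives training risks at most $n_1/T$. The common value in (1) is therefore at most $n_1/T+o(1)$ as $\lambda\to\infty$. But every rule has $R_2=\hat R_2$ and $R_1=1-R_2$. The true risks of $\delta^\lambda_{\pi^\star}$ are thus close to 1 and 0.

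We therefore hold out a calibration set. Its instances are independent, and their number in each class is fixed. The training set is regarded as fixed, and $\mathbb E$ averages over the held-out data and any randomization used in fitting.

**Definition 1.** A procedure that returns a classifier $\hat\delta$ is an *exact equalizer* if, for all class-conditional distributions,

$$\mathbb ER_1(\hat\delta)=\dots=\mathbb ER_K(\hat\delta).$$

The common value is denoted by $r(\hat\delta)$.

The expected loss on a new instance is then $r(\hat\delta)$ under every prior shift.

The expectation cannot be removed from this definition. A given calibration sample has positive probability under all distributions with full support on the profiles. A fixed rule that equalizes under all of them has risks that do not depend on the distribution, so it does no better than a rule that ignores the features.

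### 2.3 Scope of the present paper

Our assumptions concern only the loss. A *blind guess* $q\in\mathbb S$ draws its label from $q$ without looking at the features. Its risk vector is $Lq$.

**Assumption A.** There are $q,q^1,\dots,q^K\in\mathbb S$ and numbers $v,v_1,\dots,v_K$ and $\rho>0$ such that

$$Lq=v\mathbf 1,\qquad Lq^k=v_k\mathbf 1-\rho e_k\quad(k\in\mathcal Y),$$

where $e_k$ is the $k$-th basis vector. These numbers necessarily lie in $[0,1]$.

This assumption is nearly necessary. If all classes are concentrated on one profile, the mean output of an exact equalizer is a blind guess with equal risks, so $q$ must exist. For invertible $L$, this means $L^{-1}\mathbf 1\ge0$. Conversely, if all entries of $L^{-1}\mathbf 1$ are positive, Assumption A holds for small $\rho$.

**Assumption B.** We have $L_{kk}=0$ and $L_{kl}\ge v>0$ for $l\ne k$. That is, each mistake costs at least as much as guessing blindly.

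Both assumptions hold in the following cases, which include all losses in the experiments of Gilet et al. (2024), after rescaling.

- The 0-1 loss, with $v=1-1/K$, $q^k=e_k$ and $\rho=1$, and all zero-diagonal losses close enough to it.
- Every two-class loss with zero diagonal and positive error costs, with $v=L_{12}L_{21}/(L_{12}+L_{21})$ and $\rho=\min(L_{12},L_{21})$.
- Every loss $L_{kl}=c_k\mathbb 1_{\{k\ne l\}}$ with $c_k>0$ that satisfies Assumption A, because $v=c_k(1-q_k)$.

## 3 Exact Equalizer Criterion

Fix any classifier $\delta$, for instance $\delta^B_{\bar\pi}$, $\delta^\lambda_{\pi^\star}$ or a pretrained network. Sections 3.1 to 3.3 apply to any feature space.

### 3.1 Correction by blind guesses

The risks of blind guesses are known, so they can be used to cancel an unbiased estimate of the imbalance.

**Proposition 1.** *Under Assumption A, with $m$ calibration instances per class, there is an exact equalizer such that*

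$$r(\hat\delta)\le\max_kR_k(\delta)+\frac K\rho\Big(\psi(\delta)+3\sqrt{\tfrac{\ln K}{m}}\Big).$$

The proof is in Appendix A. On a fixed partition, the rule in (1) has $\psi\to0$ as the training sample of each class grows. Proposition 1 therefore equalizes it exactly at a vanishing cost. However, the bound is useful only for $m\gg K^2$ and for a classifier that is already almost equalized. The next construction removes both restrictions.

### 3.2 Keep-or-guess decision rule

For $\kappa\in[0,1]^K$, let $\delta_\kappa$ be the following rule. It computes the label $l$ given by $\delta$, keeps it with probability $\kappa_l$, and otherwise uses the blind guess $q$. This is a derived predictor in the sense of Hardt et al. (2016), and Pleiss et al. (2017) also withhold predictions at random. Put $H_{kl}=L_{kl}-v\ge0$ for $l\ne k$. Then

$$v-R_k(\delta_\kappa)=vC_{kk}\kappa_k-\sum_{l\ne k}C_{kl}H_{kl}\kappa_l.\tag{2}$$

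**Lemma 1.** *Under Assumptions A and B, suppose that $\gamma:=v-\max_kR_k(\delta)>0$. Then there is $\kappa^\star\in[0,1]^K$ such that $R_k(\delta_{\kappa^\star})=\max_lR_l(\delta)$ for every $k$.*

If $\gamma\le0$, the blind guess $q$ is already an equalizer that is no worse than $\delta$ in its worst class. Applied to the training distribution, Lemma 1 thus gives a rule with the two properties in (1), without any sensitivity assumption.

For the true distribution, $\kappa^\star$ is a nonlinear function of the unknown matrix $C$, and a plug-in estimate is biased. We use a recursion on confusion counts instead.

Class $k$ has $m_k+1$ calibration instances, and $m=\min_km_k\ge1$. Run $\delta$ independently on each of them. Let $N_{kl}$ be the number of the first $m_k$ instances that receive label $l$, and let $Z_k$ be the label received by the last one. For any count matrix $N$ with row sums $m_k$, define

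$$g_k(N)=v-\frac1{m_k}\sum_lN_{kl}L_{kl},\qquad\mu(N)=\min_kg_k(N).$$

So $\mu(N)$ is the observed advantage of the worst class over blind guessing.

If $l\ne k$ and $N_{kl}\ge1$, let $N^{kl}$ be obtained by moving one unit from entry $(k,l)$ to entry $(k,k)$. We call this a *swap*: it turns one mistake into a correct answer. Terms with $N_{kl}=0$ are omitted from the sums below.

**Definition 2.** If $\mu(N)\le0$, set $\kappa(N)=0$. Otherwise set

$$v\,\kappa_k(N)=\mu(N)+\sum_{l\ne k}\frac{N_{kl}}{N_{kk}+1}F_{kl}(N^{kl}),\tag{3}$$

where $F_{kl}(N)=\mu(N)_++H_{kl}\kappa_l(N)$. With $s=2/\sqrt{\rho m}$ and $\chi(N)=\min\{1,\mu(N)_+/s\}$, define for every $N$

$$d_k(N)=\sum_{l\ne k}\frac{N_{kl}}{N_{kk}+1}\big(\chi(N^{kl})-\chi(N)\big)F_{kl}(N^{kl}).\tag{4}$$

The recursion terminates because each swap removes a mistake. The factor $\chi$ will switch the rule off gradually as the observed advantage vanishes, and $d_k$ measures the bias that this causes.

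**Lemma 2.** *For every $N$ and $k$, we have $0\le\kappa_k(N)\le1$ and $0\le d_k(N)\le1/(sm)$. Moreover, $d_k(N)\neq0$ for at most one $k$.*

Both lemmas are proved in Appendix B.

### 3.3 Resulting classifier

Let

$$\theta_k=sm\,d_k(N)\,\mathbb 1_{\{Z_k=k\}},\qquad\hat q=q+\sum_k\theta_k(q^k-q),\qquad\tau=\frac1{1+\rho sm}.$$

By Lemma 2, $\hat q\in\mathbb S$. The classifier $\hat\delta$ uses $\delta_{\chi(N)\kappa(N)}$ with probability $1-\tau$ and the blind guess $\hat q$ with probability $\tau$.

**Theorem 1.** *Under Assumptions A and B, the following hold for every classifier $\delta$ and all class-conditional distributions.*

1. *The true risks are exactly equalized: $\mathbb ER_1(\hat\delta)=\dots=\mathbb ER_K(\hat\delta)$.*
2. *Their common value satisfies*
$$r(\hat\delta)\le\max_kR_k(\delta)+\sqrt{\frac{\ln K}{2m}}+\frac1{\sqrt{\rho m}}.$$
3. *Suppose that $\gamma=v-\max_kR_k(\delta)>0$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every class $k$ satisfies*
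$$\Big|R_k(\hat\delta)-\max_lR_l(\delta)\Big|\le\frac6\gamma\Big(\sqrt{\frac{\ln(4K/\alpha)}{2m}}+\frac1{\sqrt{\rho m}}\Big).$$

The proof is in Appendix C. For $\delta=\delta^B_{\bar\pi}$, the first two items are the counterpart of (1) for true risks. The bounds involve neither the number of profiles nor a temperature. The third item shows that the risks are also nearly equal for the calibration set actually drawn.

As a small example, take $K=2$, $m_1=m_2=1$ and the 0-1 loss. Both expected risks equal $\frac12-\frac1{12}C_{11}C_{22}(C_{11}+C_{22}-1)$.

**Remark 1.** Prediction does not require solving (3). Appendix B shows that (3) has the form $\kappa_k(N)=a+\sum_lb_l\kappa_l(N^{kl})$, with nonnegative coefficients and $a+\sum_lb_l\le1$. To toss a coin of bias $\kappa_k(N)$, return heads with probability $a$, restart from $(l,N^{kl})$ with probability $b_l$, and return tails otherwise. The number of restarts is at most the number of calibration mistakes. A coin of bias $\theta_k$ is obtained in the same way, so $\hat\delta$ is sampled exactly in polynomially many operations. This device is the von Neumann–Ulam random walk for linear systems (Forsythe and Leibler, 1950).

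### 3.4 Optimality

Without the equalization requirement, one could return $\delta$ and lose nothing. The next result shows that the additional term in Theorem 1 is the cost of equalization itself.

**Theorem 2.** *Take the 0-1 loss, $T=K$ and $\delta(t)=t$. This is a discrete minimax classifier for any training set in which class $k$ occupies profile $k$. Suppose that a procedure with $m$ calibration instances per class satisfies, for all distributions,*

$$\max_k\mathbb ER_k(\hat\delta)-\min_k\mathbb ER_k(\hat\delta)\le\xi,\qquad\max_k\mathbb ER_k(\hat\delta)\le\max_kR_k(\delta)+\xi.$$

*Then $\xi\ge c\min\{1,\sqrt{\ln K/m}\}$ for a universal constant $c>0$.*

The proof is in Appendix D. In the worst case, exact equalization therefore costs only a constant factor more than approximate equalization.

### 3.5 Choice of the priors and of the temperature

Theorem 1 brings all classes to the level of the worst one, so it should be applied to a good initial rule. A softmin rule can be selected for this purpose at a similar statistical cost.

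**Theorem 3.** *For the 0-1 loss, with $2m+1$ held-out instances per class, there is an exact equalizer such that*

$$r(\hat\delta)\le\inf_{\lambda>0,\ \pi\in\mathbb S}\ \max_kR_k(\delta^\lambda_\pi)+7\sqrt{\frac{\ln(n+m)}{m}}.$$

The proof is in Appendix E. The selection is a finite search, which we do not claim to be polynomial in $K$.

The infimum also covers every discrete Bayes rule $\delta^B_\pi$, provided that each profile occurs in training and ties go to the smallest label observed in the profile. Indeed, take priors proportional to $\pi_k+\zeta^k$ with $\zeta>0$ small, and let $\lambda\to\infty$.

## 4 Conclusion

This paper extends the equalization theorem of Gilet et al. (2024) from training risks to true risks. Equality is exact on average over the calibration set, and for the 0-1 loss its optimal cost has order $\min\{1,\sqrt{\ln K/m}\}$. The final classifier adds a randomization to the initial rule and is in general not itself a softmin rule. For losses that satisfy Assumption A but not Assumption B, we only obtain Proposition 1, and the optimal cost remains open.

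# Supplementary Material

We use Hoeffding's bounds. If $U$ is a centered mean of at least $m$ independent variables, each in an interval of length 1, then $\mathbb Ee^{xU}\le e^{x^2/(8m)}$ and $\mathbb P(|U|>\epsilon)\le2e^{-2m\epsilon^2}$. By Jensen's inequality, any variables $U_1,\dots,U_J$ that satisfy the first bound also satisfy

$$\mathbb E\max_jU_j\le\sqrt{\ln J/(2m)}.\tag{5}$$

## A Detailed proof of Proposition 1

Let $S_{jk}$ be the total loss of $\delta$ on the first $j$ instances of class $k$. Put

$$w_{jk}=\frac{S_{jk}-\min_lS_{jl}}\rho,\qquad W_j=j+\sum_kw_{jk},\qquad b=\frac K\rho.$$

Let $J\le m$ be the first index with $W_J\ge m$. Each increment of $W$ is at most $1+(K-1)/\rho\le b$, so $W_J\le m+b$.

Let $\hat\delta$ mix $\delta$, the guesses $q^k$ and the guess $q$ with respective weights $J$, $w_{Jk}$ and $m+b-W_J$, each divided by $m+b$. Then

$$(m+b)R_k(\hat\delta)=JR_k(\delta)-S_{Jk}+(\text{a term that does not depend on }k).$$

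Wald's identity gives $\mathbb ES_{Jk}=R_k(\delta)\,\mathbb EJ$, so $\hat\delta$ is an exact equalizer.

The weight not given to $\delta$ is at most $(b+\sum_kw_{Jk})/m$. The difference between the largest and smallest coordinates of the martingale $(S_{jk}-jR_k(\delta))_k$ is a submartingale. Optional stopping and (5) therefore give

$$\mathbb E\sum_kw_{Jk}\le b\big(m\psi(\delta)+\sqrt{2m\ln K}\big).$$

Since risks lie in $[0,1]$ and $1/m+\sqrt{2\ln K/m}\le3\sqrt{\ln K/m}$, the bound follows. □

## B Detailed proofs of the lemmas

**Proof of Lemma 1.** For every $k$ we have $vC_{kk}-\sum_{l\ne k}C_{kl}H_{kl}=v-R_k(\delta)\ge\gamma>0$. Hence the map

$$\kappa\mapsto\Big(\frac{\gamma+\sum_{l\ne k}C_{kl}H_{kl}\kappa_l}{vC_{kk}}\Big)_{k}$$

sends $[0,1]^K$ into itself and is a contraction in the supremum norm. By (2), its fixed point gives risk $v-\gamma$ in every class. □

**Proof of Lemma 2.** The swap $N\to N^{kl}$ increases $g_k$ by $L_{kl}/m_k$ and leaves the other $g_j$ unchanged. Thus

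$$0\le\mu(N^{kl})-\mu(N)\le\frac1m,\qquad0\le\chi(N^{kl})-\chi(N)\le\frac1{sm}.\tag{6}$$

Writing $g=g_k(N)$, we also have

$$\sum_{l\ne k}N_{kl}L_{kl}=m_k(v-g),\qquad\sum_{l\ne k}N_{kl}H_{kl}=vN_{kk}-m_kg.\tag{7}$$

Suppose that $\mu(N)>0$. From $\mu(N)\le g$, $\mu(N^{kl})\le g+L_{kl}/m_k$ and (7),

$$\begin{aligned}(N_{kk}+1)\mu(N)+\sum_{l\ne k}N_{kl}\big[\mu(N^{kl})+H_{kl}\big]&\le(m_k+1)g+(v-g)+(vN_{kk}-m_kg)\\&=v(N_{kk}+1).\end{aligned}$$

This is the inequality $a+\sum_lb_l\le1$ of Remark 1. Induction on the number of mistakes in $N$ gives $0\le\kappa_k(N)\le1$.

By (6), $d_k(N)\ge0$. If $d_k(N)\ne0$, then $\mu(N^{kl})>\max\{0,\mu(N)\}$ for some $l$. This forces $k$ to be the unique minimizer of $g_j(N)$, so there is at most one such $k$. It also forces $g+1/m_k>0$. Therefore $\mu(N^{kl})_+\le g+1/m_k$ for all $l$, and

$$\sum_{l\ne k}N_{kl}\big[\mu(N^{kl})_++H_{kl}\big]\le(m_kg+1)+(vN_{kk}-m_kg)\le N_{kk}+1.$$

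Together with (4) and (6), this gives $d_k(N)\le1/(sm)$. □

## C Detailed proof of Theorem 1

**Exact equality.** The rows of $N$ are independent multinomial vectors. Their joint probability mass function $P$ satisfies

$$C_{kl}(N_{kk}+1)P(N^{kl})=C_{kk}N_{kl}P(N).$$

The map $N\mapsto N^{kl}$ is a bijection from $\{N_{kl}\ge1\}$ onto $\{N_{kk}\ge1\}$. Hence every function $f$ that vanishes on $\{N_{kk}=0\}$ satisfies

$$C_{kl}\,\mathbb Ef(N)=C_{kk}\,\mathbb E\Big[\frac{N_{kl}}{N_{kk}+1}f(N^{kl})\Big].\tag{8}$$

This is a multinomial form of the classical count-shifting identity used by Robbins (1956).

Write $\chi,\mu,\kappa$ for the values at $N$. By (2) and $\sum_lC_{kl}=1$,

$$v-R_k(\delta_{\chi\kappa})-\chi\mu=C_{kk}\,\chi\,(v\kappa_k-\mu)-\sum_{l\ne k}C_{kl}\,\chi\,F_{kl}(N).\tag{9}$$

By (3), the first term on the right equals

$$C_{kk}\sum_{l\ne k}\frac{N_{kl}}{N_{kk}+1}\chi(N)F_{kl}(N^{kl}).$$

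This also holds when $\mu\le0$, since then $\chi=0$.

If $N_{kk}=0$, then $g_k(N)\le0$ by Assumption B, so $\chi(N)=0$. We may thus apply (8) with $f=\chi F_{kl}$ to the remaining terms of (9). Taking expectations and using (4) gives

$$\mathbb ER_k(\delta_{\chi\kappa})=v-\mathbb E[\chi\mu]+C_{kk}\,\mathbb Ed_k(N).$$

The guess $\hat q$ has risk $V-\rho\theta_k$ in class $k$, where $V=v+\sum_l\theta_l(v_l-v)\in[0,1]$. Since $Z_k$ is independent of $N$, we have $\mathbb E\theta_k=sm\,C_{kk}\,\mathbb Ed_k(N)$. As $1-\tau=\tau\rho sm$, the terms that depend on $k$ cancel:

$$\mathbb ER_k(\hat\delta)=(1-\tau)\big(v-\mathbb E[\chi\mu]\big)+\tau\,\mathbb EV.\tag{10}$$

This proves item 1.

**Common value.** We have $\mu-s/4\le\chi\mu\le v$. Thus (10) gives

$$r(\hat\delta)\le\mathbb E[v-\mu]+s/4+\tau.$$

Here $v-\mu$ is the largest empirical risk of $\delta$ on the instances counted in $N$. By (5), its mean is at most $\max_kR_k(\delta)+\sqrt{\ln K/(2m)}$. Both $s/4$ and $\tau$ are at most $1/(2\sqrt{\rho m})$. This proves item 2.

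**Concentration.** Put $\epsilon=\sqrt{\ln(4K/\alpha)/(2m)}$, so that $1/m\le\epsilon^2$. We may assume $\gamma>6(\epsilon+1/\sqrt{\rho m})$, since item 3 is otherwise trivial. With $\kappa^\star$ from Lemma 1, let

$$h_k(N)=\frac1{m_k}\sum_lN_{kl}(v-L_{kl})\kappa^\star_l.$$

This is a mean of independent variables in $[v-1,v]$, and its expectation is $\gamma$. Apply Hoeffding's inequality to all $g_k$ and $h_k$. With probability at least $1-\alpha$, the observed matrix $N^0$ satisfies $|\mu(N^0)-\gamma|\le\epsilon$ and $|h_k(N^0)-\gamma|\le\epsilon$ for every $k$.

On this event, any $N$ obtained from $N^0$ by $j$ swaps satisfies

$$\mu(N)\ge\gamma/2,\qquad|\mu(N)-\gamma|\le\epsilon+j/m,\qquad|h_k(N)-\gamma|\le\epsilon+j/m.$$

We claim that $\|\kappa(N)-\kappa^\star\|_\infty\le b_j:=(6\epsilon+4j/m)/\gamma$. We argue by induction on the number of mistakes in $N$; when there are none, the sums below are empty. Compare the two identities

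$$\begin{aligned}v(N_{kk}+1)\kappa_k(N)&=\Big[(N_{kk}+1)\mu(N)+\sum_{l\ne k}N_{kl}\mu(N^{kl})\Big]+\sum_{l\ne k}N_{kl}H_{kl}\kappa_l(N^{kl}),\\v(N_{kk}+1)\kappa^\star_k&=\big[v\kappa^\star_k+m_kh_k(N)\big]+\sum_{l\ne k}N_{kl}H_{kl}\kappa^\star_l.\end{aligned}$$

Each bracket is within $(m_k+1)(\epsilon+(j+1)/m)$ of $(m_k+1)\gamma$. Let $S=\sum_{l\ne k}N_{kl}H_{kl}\le m_k$. The induction hypothesis gives

$$\begin{aligned}v(N_{kk}+1)|\kappa_k(N)-\kappa_k^\star|&\le Sb_{j+1}+2(m_k+1)\Big(\epsilon+\frac{j+1}m\Big)\\&\le Sb_j+(m_k+1)\Big(\frac4{\gamma m}+\frac2m+2\epsilon+\frac{2j}m\Big)\\&\le\Big(S+(m_k+1)\frac\gamma2\Big)b_j.\end{aligned}$$

The last step uses $4/(\gamma m)+2/m\le6\epsilon^2/\gamma\le\epsilon$. By (7),

$$v(N_{kk}+1)=S+m_kg_k(N)+v\ge S+(m_k+1)\gamma/2,$$

which proves the claim.

Finally $\mu(N^0)\ge\gamma/2\ge s$, so $\chi(N^0)=1$. By (2), $|R_k(\hat\delta)-(v-\gamma)|\le b_0+\tau$, which gives item 3. □

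## D Detailed proof of Theorem 2

The obstruction is related to the impossibility of estimating a maximum without bias (Hirano and Porter, 2012). We quantify it with a weighted form of the standard second-moment method for likelihood ratios.

Let $d=\lfloor K/2\rfloor$. For $x\in[0,1/4]^d$, define distributions as follows.

- Class $2j-1$ falls in profile $2j$ with probability $1/4+x_j$, and otherwise in profile $2j-1$.
- Class $2j$ falls in profile $2j-1$ with probability $1/4$, and otherwise in profile $2j$.
- If $K$ is odd, class $K$ always falls in profile $K$.

Let $P_x$ be the law of the calibration sample. Note that $\max_kR_k(\delta)=1/4+\|x\|_\infty$.

Let $y_t$ be the probability that the fitted rule does not answer $t$ on profile $t$. Bounding the probabilities of correct answers gives

$$R_{2j-1}(\hat\delta)+R_{2j}(\hat\delta)\ge\tfrac12+x_j+\big(\tfrac12-x_j\big)(y_{2j-1}+y_{2j}),\qquad R_2(\hat\delta)\le\tfrac14+y_2.$$

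Put $Q=y_1+y_2\ge0$. The first inequality shows that some class has expected risk at least $1/4+\|x\|_\infty/2$, and class 2 must be within $\xi$ of that class. Taking $j=1$ in the same inequality bounds $\mathbb E_xQ$ from above. Hence

$$\|x\|_\infty/2-\xi\ \le\ \mathbb E_xQ\ \le\ 8(\|x\|_\infty+\xi).\tag{11}$$

Let $\Delta=\frac1{12}\min\{1,\sqrt{\ln K/m}\}$ and $\ell_j=dP_{\Delta e_j}/dP_0$. For $i\ne j$, we have $\ell_i\ell_j=dP_{\Delta(e_i+e_j)}/dP_0$. Each instance of class $2j-1$ contributes a factor $1+4\Delta$ or $1-4\Delta/3$ to $\ell_j$. Therefore $\ell_j^2=\Gamma\,dP_{\Delta'e_j}/dP_0$, where

$$\Gamma=\Big(1+\frac{16\Delta^2}3\Big)^m\le K\le3d,\qquad\frac14+\Delta'=\frac{(1+4\Delta)^2}{4(1+16\Delta^2/3)}.$$

In particular, $0\le\Delta'\le3\Delta\le1/4$.

With $\bar\ell=\frac1d\sum_j\ell_j$, the Cauchy–Schwarz inequality and (11) yield

$$(\Delta/2-\xi)_+^2\le\big(\mathbb E_0[Q\bar\ell]\big)^2\le\mathbb E_0[Q]\,\mathbb E_0[Q\bar\ell^{\,2}]\le8\xi\cdot8(3\Delta+\xi)\Big(1+\frac\Gamma d\Big).$$

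Either $\xi>\Delta/4$, or this gives $\Delta^2/16\le832\,\xi\Delta$. In both cases $\xi\ge\Delta/13312$. □

## E Detailed proof of Theorem 3

We select a softmin rule using $m$ instances per class, and apply Theorem 1 to it with the remaining $m+1$. Least feasible points, which we use for the selection, are classical in auctions and power control (Kelso and Crawford, 1982; Yates, 1995). Removing one class at a time is in the spirit of the leave-one-out analysis of Chen et al. (2019).

For the 0-1 loss and $u=\lambda\pi$, the softmin rule answers $k$ on profile $t$ with probability

$$\sigma_k(u,t)=\frac{e^{u_k\hat p_{kt}}}{\sum_le^{u_l\hat p_{lt}}}.$$

Put $M=n+m\ge K+1$, $\eta=1/M$ and $\Lambda=M^{K+2}$.

**Step 1: bounded parameters suffice.** We show that for every $u\ge0$, some $u'\in[0,\Lambda]^K$ changes each $\sigma_k(u,t)$ by at most $\eta$.

Let $c(t)$ maximize $u_k\hat p_{kt}$ over $k$. Put $D=\ln(KM)\le M$ and $D_{kt}=u_{c(t)}\hat p_{c(t)t}-u_k\hat p_{kt}$. Consider the polyhedron of vectors $x\ge0$ such that, for all $t$ and $k\ne c(t)$,

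$$x_{c(t)}n_{c(t)t}-x_kn_{kt}\ \begin{cases}=D_{kt}&\text{if }D_{kt}\le D,\\\ge D&\text{otherwise.}\end{cases}$$

It contains $(u_k/n_k)_k$ and lies in the nonnegative orthant, so it has a vertex $x$. This vertex solves an invertible $K\times K$ system with integer rows of Euclidean norm at most $n$ and right-hand sides in $[0,D]$. Cramer's rule and Hadamard's inequality give $x_k\le KDn^{K-1}$. Thus $u'_k:=n_kx_k\le\Lambda$.

On each profile, divide the exponential weights by that of $c(t)$. Replacing $u$ by $u'$ changes each weight by at most $e^{-D}$, and their sum stays at least 1. So $\sigma_k$ changes by at most $Ke^{-D}=\eta$.

**Step 2: selection.** Let $h=\eta/\Lambda$ and $I=\lfloor h^{-1}\ln(\Lambda/\eta)\rfloor$. For $\mathbf i\in\{0,\dots,I\}^K$, put $u_k(\mathbf i)=\eta e^{hi_k}$. Every point of $[0,\Lambda]^K$ is within $2\eta$ of this grid in the supremum norm, and $\sigma_k$ is $\frac12$-Lipschitz for that norm. Every softmin rule is therefore within $2\eta$ of a grid rule.

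Say that two indices are in the same *block* if they have the same $\lfloor i_k/\Lambda\rfloor$ for all $k$. Define

$$a_k(\mathbf i,t)=\sigma_k(u(\mathbf i),t)+h\,(i_k\bmod\Lambda).$$

The added term lies in $[0,\eta)$. For $\mathbf i\le\mathbf j$ coordinatewise, two properties hold.

- **(P1)** If $i_k=j_k$, then $a_k(\mathbf i,\cdot)\ge a_k(\mathbf j,\cdot)$.
- **(P2)** If $\mathbf i,\mathbf j$ are in the same block and $j_k-i_k=\max_l(j_l-i_l)$, then $a_k(\mathbf j,\cdot)\ge a_k(\mathbf i,\cdot)$.

Property (P1) holds because $\sigma_k$ is nonincreasing in $u_l$ for $l\ne k$. For (P2), put $z_l=e^xu_l\hat p_{lt}$ and $z_*=\max_lz_l$. Then

$$\frac{d}{dx}\sigma_k(e^xu,t)=\sigma_k\cdot\Big(z_k-\sum_l\sigma_lz_l\Big)\ge-(z_*-z_k)e^{-(z_*-z_k)}\ge-1.$$

With $x=h(j_k-i_k)$, it follows that

$$\sigma_k(u(\mathbf j),t)\ge\sigma_k(e^xu(\mathbf i),t)\ge\sigma_k(u(\mathbf i),t)-x.$$

Within a block, the added term increases by exactly $x$. This proves (P2).

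Let $\tilde P_k$ denote averaging over the $m$ selection instances of class $k$, and let $P_k$ denote the true expectation. For a level $y\in\{0,\eta,\dots,1\}$, *constraint $k$* is $\tilde P_ka_k(\mathbf i,\cdot)\ge y$. By (P1), each constraint is preserved under coordinatewise minima.

Let $\hat y$ be the largest level at which all constraints can be met, and let $\hat{\mathbf i}$ be the least index meeting them. We select the softmin rule $\tilde\delta$ with parameter $u(\hat{\mathbf i})$. The grid approximation and (5) show that, for any fixed $(\lambda,\pi)$,

$$\mathbb E\hat y\ge1-\max_kR_k(\delta^\lambda_\pi)-\sqrt{\ln K/(2m)}-3\eta.\tag{12}$$

**Step 3: leaving out one class.** Fix $k$ and $y$. When it exists, let $\mathbf j(i)$ be the least index with $k$-th coordinate $i$ that meets all constraints $l\ne k$. It does not depend on the selection instances of class $k$. We use three facts.

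First, $\hat{\mathbf i}=\mathbf j(\hat i_k)$ at level $\hat y$. Indeed, $\mathbf j(\hat i_k)\le\hat{\mathbf i}$, so $\mathbf j(\hat i_k)$ also meets constraint $k$ by (P1). Minimality of $\hat{\mathbf i}$ gives equality.

Second, $\mathbf j(i)\le\mathbf j(i')$ for $i\le i'$. This holds because lowering the $k$-th coordinate of $\mathbf j(i')$ to $i$ preserves the other constraints. The indices $\mathbf j(i)$ therefore visit at most $1+KI/\Lambda$ blocks.

Third, if $i\le i'$ and $\mathbf j(i),\mathbf j(i')$ are in the same block, then $a_k(\mathbf j(i),\cdot)\le a_k(\mathbf j(i'),\cdot)$. To see this, let

$$\mathbf z=\min\{\mathbf j(i'),\ \mathbf j(i)+(i'-i)\mathbf 1\}.$$

This index lies between the two others, hence in their block, and $z_k=i'$. For $l\ne k$, either $z_l=j_l(i')$ or $z_l=j_l(i)+i'-i$. Constraint $l$ holds at $\mathbf z$, by (P1) in the first case and by (P2) in the second. Minimality gives $\mathbf z=\mathbf j(i')$. So no coordinate increases by more than $i'-i$, and (P2) applies to class $k$.

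**Step 4: estimation error.** Group the functions $a_k(\mathbf j(i),\cdot)$ by level, by block, and by the value of $\lfloor P_ka_k/\eta\rfloor$. By Step 3, each group has a pointwise largest member $a^+$. Every member $a$ of that group satisfies

$$(\tilde P_k-P_k)a\le(\tilde P_k-P_k)a^++\eta.$$

Since $I/\Lambda\le M(K+3)\ln M$ and $K\le M-1$, the number of groups for class $k$ is at most

$$(M+1)^2\big(1+KM(K+3)\ln M\big)\le M^7/K.$$

Conditionally on the other classes, these groups are fixed, and each $a^+$ is a $[0,1]$-valued function plus a constant. Let $W$ be the largest of the deviations $(\tilde P_k-P_k)a^+$ over all classes and groups. Conditioning separately for each $k$ gives $\mathbb Ee^{xW}\le M^7e^{x^2/(8m)}$ for $x>0$. Hence $\mathbb EW\le\sqrt{7\ln M/(2m)}$.

By the first fact of Step 3, $1-R_k(\tilde\delta)\ge\hat y-W-2\eta$ for every $k$. With (12), this gives

$$\mathbb E\max_kR_k(\tilde\delta)\le\inf_{\lambda,\pi}\max_kR_k(\delta_\pi^\lambda)+\sqrt{\frac{\ln K}{2m}}+\sqrt{\frac{7\ln M}{2m}}+\frac5M.$$

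Now apply Theorem 1 to $\tilde\delta$, conditionally on the selection sample. The result is an exact equalizer, at an additional cost of at most $\sqrt{\ln K/(2m)}+1/\sqrt m$. Since $\ln M\ge1$ and $M\ge m+2\ge2\sqrt{2m}$, the error terms sum to at most $7\sqrt{\ln M/m}$. □
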